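# A Four-Thirds Law for Posterior Model Odds Under Inverse Moment Priors in Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

Posterior probabilities based on nonlocal priors have been recommended as estimates of the frequency with which a selected model is correct. We find the limiting relation between the two for linear models with a fixed true coefficient vector, unknown variance, and bounded design eigenvalues. Under the product inverse moment prior, among datasets that report a given value of the posterior odds for the selected model, the true odds that it is correct converge to that value raised to the power 4/3. The mean reported error probability is asymptotically $1+\frac43\log2$ times the true one. These limits depend on neither the correlations nor the hyperparameters. They hold when $p$ is at most a fixed fraction of $n$, and for $\log p=o(\sqrt n)$ if model size is suitably capped. They also extend to a class of nonnormal errors. For independent moment priors, normal errors, and $p$ at most a fraction of $n$, the power is 2. Within a general class of priors that vanish faster than polynomially at zero, we characterize those for which the power is 1.

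KEY WORDS: Calibration; Moderate deviations; Nonlocal prior; Regular variation; Stein's method; Variable selection.

## 1. INTRODUCTION

We determine how often the maximum a posteriori (MAP) regression model is correct among datasets in which it receives a given posterior probability. Johnson and Rossell (2012; JR12) proved that product nonlocal priors concentrate the posterior on the true model. They also argued from simulations that the probability assigned to the MAP model estimates the frequency with which that model is correct. Consistency cannot settle the second claim, because two probabilities can tend to 1 while their complements have any ratio. We show that reported and true odds are linked by a power law, with an exponent determined by how the prior vanishes at zero.

Later work extended consistency to larger model spaces (Shin, Bhattacharya, and Johnson 2018; Cao, Khare, and Ghosh 2020) and to break detection (Konrad, Vashold, and Crespo Cuaresma 2026). The closest high-dimensional result known to us is that of Rossell (2022). He bounded the probability of selecting a wrong model by twice the expected posterior mass of the wrong models, and gave upper bounds on that mass. Such inequalities identify neither the ratio of the two quantities nor the error frequency given the report. We obtain the limits of both.

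There are classical antecedents in fixed dimension. For separated hypotheses, exponential overshoot of the log-likelihood ratio underlies the expansions of Bahadur and Ranga Rao (1960) and Efron and Truax (1968). For simple hypotheses, Berger, Brown, and Wolpert (1994) identified posterior probabilities with conditional error rates. The exponent 2 below is a high-dimensional relative of the Bayes risk calculations of Rubin and Sethuraman (1965) and Johnson and Truax (1974), revisited by Datta et al. (2026). In our setting, a growing number of correlated models compete, and the most likely error may involve several covariates at once.

We suppose that the data are generated as

$$y=X_t\beta^0_t+\sigma_0\varepsilon, \tag{1}$$

where $X$ is a nonrandom $n\times p$ matrix and the $\varepsilon_i$ are independent and identically distributed with mean 0 and variance 1. The true model $t$, its nonzero coefficients $\beta_t^0$, the scale $\sigma_0$, and the error law are fixed. The analyst uses the normal likelihood and assigns probabilities $p(k)$ to the models $k\subseteq\{1,\dots,p\}$ with $|k|\le q$. Under each model, $\sigma^2$ has a fixed inverse gamma $(\alpha,\psi)$ prior. Given $\sigma$, the ratios $\beta_i/\sigma$, $i\in k$, are independent with a fixed density $\pi$. The product inverse moment (piMOM) prior of JR12 and their product moment (pMOM) prior with identity scale matrix correspond, respectively, to

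$$\pi(b)\propto |b|^{-r-1}e^{-\tau/b^2},\qquad \pi(b)\propto b^{2r}e^{-b^2/(2\tau)},\qquad r=1,2,\dots \tag{2}$$

Section 2 states the limit laws. Section 3 describes two ways to obtain calibrated probabilities, and Section 4 discusses limitations. The proofs follow as Supplementary Material.

## 2. MAIN RESULTS

Let $\hat t$ be the MAP model, and write

$$\hat p=p(\hat t\mid y),\qquad O=\hat p/(1-\hat p),\qquad e_n=P(\hat t\ne t).$$

Probabilities $P$ and expectations $E$ refer to repeated sampling from (1). We use the following conditions.

**(A) Design.** We have $|t|<q\le p$. For all $|k|\le2q$, the eigenvalues of $X_k'X_k/n$ lie in a fixed interval $[c_0,M]$ with $c_0>0$. Either $p\le\kappa_0n$ for a fixed $\kappa_0<1$, or $q\log(2p)=o(n)$.

**(B) Coefficient prior.** The density $\pi$ is even, continuous, positive away from 0, and nondecreasing on some interval $[0,b_0]$. Put $\varphi(b)=\log\pi(b_0)-\log\pi(\min\{|b|,b_0\})$. For some $\zeta\in[0,\infty]$, as $b\downarrow0$,

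$$\frac{\varphi(b)}{\log(1/b)}\to\infty,\qquad \frac{\varphi(\lambda b)}{\varphi(b)}\to\lambda^{-2\zeta}\quad\text{for every }\lambda>1.$$

Define

$$a_n=\min_{b>0}\{nb^2+\varphi(b)\},\qquad \theta=\frac{\zeta+1}{2\zeta+1},$$

with $\theta=1/2$ when $\zeta=\infty$.

**(C) Model space.** We have $\log p=o(a_n)$, and $|\log\{p(k)/p(t)\}|\le(1+|k|)\,o(a_n)$ uniformly over $|k|\le q$.

**(D) Errors.** Either the errors are normal, or $\max_{ij}X_{ij}^2=o(n/a_n)$ and the errors are sub-Gaussian with a bounded Stein kernel. The last requirement means that their density $f_\varepsilon$ is positive exactly on an interval, on which $T(x)=f_\varepsilon(x)^{-1}\int_x^\infty sf_\varepsilon(s)\,ds$ is bounded.

The piMOM prior has $\zeta=1$, $a_n\asymp\sqrt n$, and $\theta=2/3$, as does the exponential moment prior studied by Rossell and Telesca (2017). When $\log p=o(a_n)$, condition (C) holds for the uniform model prior and for the beta-binomial prior $p(k)\propto\binom p{|k|}^{-1}$. Uniform errors and finite normal mixtures have bounded Stein kernels.

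**Theorem 1.** Under (A)–(D), $e_n\to0$, and for each fixed $x\ge1$,

$$\frac{P(\hat t\ne t,\ O>x)}{e_n}\to x^{-\theta},\qquad \frac{P(\hat t=t,\ O\le x)}{e_n}\to x^{\theta}-1. \tag{3}$$

Consequently, for fixed $1\le x_1<x_2<\infty$,

$$\frac{P(\hat t=t\mid x_1<O\le x_2)}{P(\hat t\ne t\mid x_1<O\le x_2)}\to(x_1x_2)^\theta. \tag{4}$$

Shrinking the interval in (4) shows that reported odds $x$ correspond to true odds $x^{2\theta}$. For piMOM priors this is $x^{4/3}$. We call the posterior *calibrated* if (4) holds with $2\theta=1$.

A heuristic explains the exponent. For one standardized spurious covariate with $z$-statistic $z$, the piMOM log Bayes factor is roughly $\max_u(zu-u^2/2-n\tau/u^2)$. When this maximum is zero, the maximizer satisfies $z=2u/3$. A small increase $dz$ then raises the log Bayes factor by $u\,dz$ and lowers the log sampling density by $z\,dz$. The log Bayes factor $\ell$ therefore has density proportional to $e^{-2\ell/3}$ near zero. A report of odds $x$ is correct when $\ell=-\log x$ and wrong when $\ell=\log x$, and these outcomes occur in the ratio $x^{4/3}$.

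The proof does not require precise approximations to the competing marginal likelihoods. It applies integration by parts to the log posterior odds against $t$, in the manner of Stein (1986) and Nourdin and Viens (2009). This converts estimates on the logarithmic scale into exact ratios.

**Corollary 1.** Under (A)–(D),

$$\frac{E(1-\hat p)}{e_n}\to\theta\int_0^\infty\frac{e^{\theta\ell}+e^{-\theta\ell}}{1+e^\ell}\,d\ell,\qquad \frac{E\{1-p(t\mid y)\}}{e_n}\to\Gamma(1+\theta)\Gamma(1-\theta).$$

Both limits are infinite if $\theta=1$. For piMOM priors they are $1+\frac43\log2\approx1.924$ and $\Gamma(5/3)\Gamma(1/3)\approx2.418$.

The design does affect the error probability itself. Let $H$ be the projection onto the span of $X_t$, and set

$$\Psi_n=\inf\ \frac{|(I-H)X_Sb|^2}{n}\sum_{i\in S}b_i^{-2},\qquad \ell_n=\sqrt{2n\tau\Psi_n}.$$

The infimum is over sets $S$ disjoint from $t$ with $1\le|S|\le q-|t|$, and vectors $b$ with nonzero coordinates.

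**Corollary 2.** For piMOM priors under (A), (C), and (D),

$$\frac{\log O}{\ell_n}\xrightarrow{p}1,\qquad \frac{-\log e_n}{\ell_n}\to\frac2{3\sqrt3}.$$

Moreover, for every sequence $\delta_n\to0$,

$$P\{\hat t\ne t,\ \log O\ge(1-\delta_n)\ell_n\}\le\exp\{-(32/27-o(1))\ell_n\}.$$

The first limit is a multivariable form of the rate in Johnson and Rossell (2010). The first two limits imply that a typical dataset reports an error probability of $e_n^{3\sqrt3/2+o(1)}$, so $1-\hat p$ is a poor estimate of the unconditional rate $e_n$. The last bound shows that it is nevertheless conservative as a conditional statement: errors accompanied by such a report are rarer than the report suggests.

For an example, suppose that $q\ge|t|+2$ and that the spurious columns of $(I-H)X$ have length $\sqrt n$ and form mutually orthogonal pairs with correlation $\rho$. Then $\Psi_n=\min\{1,4(1-|\rho|)\}$. Pairs of covariates determine the error rate once $|\rho|>3/4$, but the exponent 4/3 is unchanged.

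The pMOM priors vanish too slowly to satisfy (B) and require a separate argument.

**Theorem 2.** Suppose that the errors are normal, that (A) holds with $q=p\le\kappa_0n$, and that the model prior is uniform or proportional to $\binom p{|k|}^{-1}$. For the pMOM prior in (2) of any order $r\ge1$, (3) and (4) hold with $\theta=1$, and $E(1-\hat p)/e_n\to\infty$.

## 3. CALIBRATION STRATEGIES

Table 1 evaluates the limit laws. Both families of priors understate the reliability of the selected model.

*Table 1. Limiting frequency with which the MAP model is correct*

| Reported $\hat p$ | 0.75 | 0.90 | 0.95 |
|---|---|---|---|
| piMOM | 0.812 | 0.949 | 0.981 |
| pMOM | 0.900 | 0.988 | 0.997 |

The discrepancy can be removed by transforming the report or by changing the prior.

**Corollary 3.** Assume (A)–(D).

(a) The transformed report $\tilde p=O^{2\theta}/(1+O^{2\theta})$ is calibrated, and $E(1-\tilde p)/e_n\to1$.

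(b) The posterior itself is calibrated if and only if $\zeta=\infty$.

The transformation in (a) is the probability weighting function of Karmarkar (1978), with its exponent now determined by the prior. A prior satisfying (b) is

$$\pi(b)\propto(1+b^2)^{-1}\exp\{-\exp(\tau/b^2)\},$$

for which $a_n\asymp n/\log n$. This density does not depend on $n$ and is positive at every nonzero value. Under (A), (C), and (D), it is consistent and calibrated at every fixed true coefficient vector, with $\log p$ allowed to be $o(n/\log n)$.

## 4. DISCUSSION

Posterior probabilities are always calibrated when the parameter is drawn from the prior. At a fixed sparse parameter, calibration depends on the shape of the prior near zero. The interpretation proposed in JR12 is asymptotically right in the mean, to within a factor of 2, for piMOM priors. It fails by an unbounded factor for pMOM priors.

Because the true coefficients are fixed, omitted covariates contribute negligibly to $e_n$. Our results do not cover signals near the detection threshold, where rapidly vanishing priors may lose power. They also concern exact posterior probabilities and give no rate of convergence. In moderate samples, the model prior and the polynomial factor in the piMOM density may still matter, so Table 1 should be read only as a table of limits.

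## SUPPLEMENTARY MATERIAL

Rescaling $y$ changes only $\psi$ and $\beta_t^0$, so take $\sigma_0=1$. Write $a=a_n$ and $T_i=T(\varepsilon_i)$. Then $T_i\ge0$ and $ET_i=1$, with $T_i=1$ for normal errors. Positive constants $c,C$ may change between lines, and $n$ is always large.

We have $a=o(n)$, by taking $b$ small and fixed in its definition. Considering $b\ge n^{-1/4}$ and $b<n^{-1/4}$ separately gives $a/\log n\to\infty$. Monotonicity of $\varphi$ gives $\varphi(\sqrt{a/n})\le a$.

### S.1 The Most Likely Errors

For a vector $b$ with support $S$ disjoint from $t$, put

$$s=|S|,\qquad v=(I-H)X_Sb,\qquad u=|v|,\qquad \Phi(b)=\sum_{i\in S}\varphi(b_i).$$

If $|S\cup t|\le2q$, then (A) and the definition of $a$ give, for each fixed $\eta>0$,

$$c_0n|b|^2\le u^2\le Mn|b|^2,\qquad \eta u^2+\Phi(b)\ge c(\eta)\,sa. \tag{S1}$$

Call $b$ *admissible* if $1\le s\le q-|t|$. Define

$$x(b)=\frac u2+\frac{\Phi(b)}u,\qquad x_*=\inf_{b\text{ admissible}}x(b),\qquad u_*=\frac{x_*}\theta.$$

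**Lemma 1.**

(i) We have $x_*\asymp\sqrt a$. If $x(b)\le C\sqrt a$, then $s$ is bounded and $u\asymp\sqrt a$.

(ii) Along any admissible sequence with $x(b)/x_*\to1$, we have $u/u_*\to1$ and $\liminf\sqrt{n/a}\,\min_{i\in S}|b_i|>0$.

(iii) Uniformly over admissible $b$ and $0\le z\le x_*$,

$$\theta\{uz-u^2/2-\Phi(b)\}\le(z^2-x_*^2)/2+o(a).$$

*Proof.* (i) A vector $b^\circ$ with one coordinate equal to $\sqrt{a/n}$ has $x(b^\circ)\le C\sqrt a$. The remaining claims follow from $u\le2x(b)$ and $ux(b)\ge csa$.

(ii) All coordinates tend to zero. Pass to a subsequence on which $\Phi(b)/u^2\to\mu$. If $\zeta<\infty$, the inequality $x(\lambda b)\ge x_*$ gives

$$\lambda/2+\mu\lambda^{-2\zeta-1}\ge1/2+\mu\qquad(\lambda>0).$$

Differentiating at $\lambda=1$ yields $\mu=1/(4\zeta+2)$. If $\zeta=\infty$, we obtain $\lambda/2\ge1/2+\mu$ for all $\lambda>1$, so $\mu=0$. In both cases $x(b)/u\to1/2+\mu=\theta$.

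Suppose that a nonzero coordinate is $o(\sqrt{a/n})$ along a subsequence. Its penalty is at least $a-nb_i^2=(1-o(1))a$. Deleting it changes $u$ by $o(\sqrt a)$, leaves an admissible vector, and lowers $x(b)$ by at least $c\sqrt a$. This contradicts $x(b)/x_*\to1$.

(iii) If $u\ge u_*$, the left side is at most $\theta u(z-x_*)\le x_*(z-x_*)\le(z^2-x_*^2)/2$. If $u<u_*$, then, since $\theta uz-z^2/2\le\theta^2u^2/2$, it suffices to prove

$$(1-\theta)u^2+2\Phi(b)\ge\theta u_*^2-o(a). \tag{S2}$$

Take any subsequence with $u/u_*\to\lambda\in[0,1]$.

Suppose that $\zeta<\infty$, and put $\bar b=(u_*/u)b$. From $x(\bar b)\ge x_*$ we get $2\Phi(\bar b)\ge(2\theta-1)u_*^2$. Monotonicity and (B) give $\liminf\Phi(b)/\Phi(\bar b)\ge\lambda^{-2\zeta}$, where the right side is 1 if $\zeta=0$ and infinite if $\lambda=0<\zeta$. Now (S2) follows from $\zeta\lambda^2+\lambda^{-2\zeta}\ge\zeta+1$.

If $\zeta=\infty$, (S2) is immediate for $\lambda=1$. Otherwise, choose $\lambda'\in(\lambda,1)$ and put $\bar b=(\lambda'u_*/u)b$. Then $x(\bar b)\ge u_*/2$ forces $\Phi(\bar b)\ge ca$, while $\Phi(b)/\Phi(\bar b)\to\infty$. ∎

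### S.2 The Posterior on the Logarithmic Scale

Let $P_S$ project onto the span of $(I-H)X_S$. For a projection $\Pi$ of rank $m$, the Hanson–Wright inequality (Rudelson and Vershynin 2013) gives

$$P\{\,\big||\Pi\varepsilon|^2-m\big|>x\}\le2\exp\{-c\min(x^2/m,x)\}.$$

Let $G$ be the event that, for all $S$ disjoint from $t$ with $s\le q$,

$$\begin{gathered}\big||\varepsilon|^2-n\big|+\Big|\sum_iT_i-n\Big|\le K\sqrt{na},\qquad |H\varepsilon|^2\le Ka,\\ |P_S\varepsilon|^2\le\min\{K(a+s\log2p),\ (1-3\eta_0)n\}.\end{gathered} \tag{S3}$$

For a small fixed $\eta_0>0$ and all large fixed $K$, Hanson–Wright, Hoeffding's inequality, and a union bound give $P(G^c)\le e^{-cKa}$. When $p\le\kappa_0n$, the bound $(1-3\eta_0)n$ comes from projecting onto the span of all of $X$. When $q\log2p=o(n)$, it follows from the other term in the minimum. Fix $K$ so that $P(G^c)\le e^{-3x_*^2}$.

For a parameter point in model $k$, set $S=k\setminus t$, $\omega=1/\sigma$, and $b=\omega\beta_S$. Also set

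$$\xi=(I-H)y=(I-H)\varepsilon,\quad \hat\omega=\sqrt n/|\xi|,\quad \gamma=\omega/\hat\omega,\quad d=\omega H(y-X\beta).$$

On $G$, $|\hat\omega-1|\le C\sqrt{a/n}$. Since $\omega(y-X\beta)=\omega\xi-v+d$, the log-likelihood is, up to a function of $y$ alone,

$$F=-nJ(\gamma)-|d|^2/2+\omega\varepsilon'v-u^2/2,$$

where $J(\gamma)=(\gamma^2-1)/2-\log\gamma\ge(\gamma-1)^2/2$. Put $\rho=|P_S\varepsilon|^2/|\xi|^2$. Then $\omega\varepsilon'v\le\gamma\sqrt{n\rho}\,u$, so for $0<\eta<1$,

$$2F\le-n(\gamma-1)^2+\frac{n\rho\gamma^2}{1-\eta}-\eta u^2-|d|^2. \tag{S4}$$

On $G$, take $\eta=\eta_0$. We have $\rho/(1-\eta_0)\le1-\eta_0$ and $\gamma^2\le(1+\eta_0)(\gamma-1)^2+1+1/\eta_0$. Hence

$$F\le C_0|P_S\varepsilon|^2-cQ,\qquad Q=n(\gamma-1)^2+|d|^2+u^2. \tag{S5}$$

Furthermore, $d-v=\omega X(\beta^0-\beta)+\omega H\varepsilon$. Treating $|\gamma-1|\le1/2$ and its complement separately shows that, on $G$,

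$$t\not\subseteq k\quad\Longrightarrow\quad Q\ge cn. \tag{S6}$$

For a large constant $C_1$, let $\mathcal B$ be the set of admissible $b$ with $s\le C_1$ and $u^2\le C_1a$. It contains $b^\circ$ and all admissible $b$ with $x(b)\le2x_*$. Define

$$\Lambda(b)=\varepsilon'v-u^2/2-\Phi(b),\qquad \Lambda_*=\sup_{\mathcal B}\Lambda,\qquad g=\log\frac{1-p(t\mid y)}{p(t\mid y)}.$$

Let $\Pi_0$ and $\Pi_1$ be the posterior conditioned on $k=t$ and on $k\ne t$, respectively.

**Lemma 2.** If $C_1$ is large enough, then $g=\Lambda_*+o(a)$ uniformly on $G$. For fixed $\delta\in(0,1)$, on $G$, each $\Pi_j$ gives probability at least $1-e^{-\delta a/2}$ to points with

$$n(\gamma-1)^2+|d|^2\le2\delta a$$

that, when $j=1$, also satisfy $k\supset t$, $b\in\mathcal B$, and $\Lambda(b)\ge\Lambda_*-\delta a$.

*Proof.* Write $\pi=e^{-\varphi}\nu$, where $\nu(b)=\pi(\max\{|b|,b_0\})$ is integrable. Let $R$ be the joint prior measure divided by $p(t)$, with $\nu$ replacing $\pi$ in the coordinates $S$. The posterior is proportional to $e^{F-\Phi}dR$. By (C), the models with a given $s$ have total $R$-mass at most $e^{(1+s)o(a)}$.

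By (S1), (S3), and (S5), $F-\Phi\le Ca-c(Q+sa)$. Also $\Lambda_*\ge\Lambda(b^\circ)\ge-Ca$. For large $C_1$, the integral outside $\{Q\le C_1a,\ s\le C_1\}$ is therefore at most $e^{\min(\Lambda_*,0)-a}$. Inside this set, (S6) gives $k\supseteq t$, and

$$F-\Phi=-nJ(\gamma)-|d|^2/2+\Lambda(b)+o(a), \tag{S7}$$

with $\Lambda=0$ for $k=t$. The integrals over $k\ne t$ and $k=t$ are thus at most $e^{\Lambda_*+o(a)}$ and $e^{o(a)}$.

For matching lower bounds, take any $b\in\mathcal B$. Move each nonzero coordinate away from zero by at most $1/n$, which cannot increase $\Phi$. Let $|\omega-\hat\omega|\le1/n$, and let $\omega\beta_t$ lie within $1/n$ of the solution of $d=0$. That solution is $\beta_t^0+o(1)$, where the prior density is bounded below. The resulting set has $R$-mass at least $n^{-C}e^{-o(a)}=e^{-o(a)}$, and on it $F-\Phi\ge\Lambda(b)-o(a)$. The same construction applies to $k=t$. This proves the claim about $g$. Dividing the upper bounds from (S7) by these lower bounds proves the concentration claim. ∎

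### S.3 Datasets Near the Decision Boundary

Let $\mathcal V$ be the set of unit vectors in the ranges of the $P_S$, where $S$ is a union of two supports from $\mathcal B$. These are $e^{o(a)}$ subspaces of bounded dimension. Put $z_*=\max_{v\in\mathcal V}\varepsilon'v$. Uniformly over $v\in\mathcal V$ and $0\le z\le C\sqrt a$,

$$e^{-z^2/2-o(a)}\le P(\varepsilon'v\ge z)\le P(z_*\ge z)\le e^{-z^2/2+o(a)}. \tag{S8}$$

For a single $v$ and normal errors, this is the usual tail estimate. For nonnormal errors, (A) and (D) give $\max_iv_i^2\le C\max X_{ij}^2/n=o(1/a)$. Thus $a^{-1}\log Ee^{\lambda\sqrt a\,\varepsilon'v}\to\lambda^2/2$ for every $\lambda$, and the Gärtner–Ellis theorem (Dembo and Zeitouni 1998) gives the same estimate. A union bound over arbitrarily fine fixed nets in the subspaces completes (S8).

Next apply Hoeffding's inequality to $\sum_i(T_i-1)v_i\bar v_i$, for pairs $v,\bar v$ from an orthonormal basis of each subspace. It gives

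$$\sup_{v\in\mathcal V}\Big|\sum_iT_iv_i^2-1\Big|=o(1) \tag{S9}$$

outside an event of probability smaller than $e^{-Ca}$ for every $C$. For normal errors, (S9) is trivial. Add (S9) to the definition of $G$, so that now $P(G^c)\le e^{-2x_*^2}$.

Fix $\kappa>\theta$, put $w(\ell)=\min(1,e^{\kappa\ell})$, and define the tilted law $d\tilde P=w(g)\,dP/Ew(g)$.

**Lemma 3.** We have $Ew(g)=e^{-x_*^2/2+o(a)}$. For each fixed $\delta>0$, the event

$$G_\delta=G\cap\{z_*\le x_*+\delta\sqrt a,\ \Lambda_*\ge-\delta a\}$$

satisfies $\tilde P(G_\delta^c)\le e^{-c(\delta)a}$.

*Proof.* Choose $b$ with $x(b)=x_*+o(\sqrt a)$, and fix a small $\eta>0$. Since $\Lambda(b)=u\{\varepsilon'v/u-x(b)\}$, we have $g>0$ on $G\cap\{\varepsilon'v/u\ge x_*+\eta\sqrt a\}$. Applying (S8) and letting $\eta\downarrow0$ gives $Ew(g)\ge e^{-x_*^2/2-o(a)}$.

For $0\le z\le x_*$, Lemmas 1(iii) and 2 together with (S8) give

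$$E\{w(g);\,G,\ z-1\le z_*\le z\}\le\exp\Big\{-\frac{x_*^2}2-\Big(\frac\kappa\theta-1\Big)\frac{x_*^2-z^2}2+o(a)\Big\}.$$

Summing over at most $C\sqrt a$ intervals, and using (S8) above $x_*$, proves the upper bound on $Ew(g)$. It also shows that $|z_*-x_*|>\eta\sqrt a$ has $\tilde P$-probability at most $e^{-c(\eta)a}$. Finally,

$$E\{w(g);\,G,\ z_*\ge x_*-\eta\sqrt a,\ \Lambda_*<-\delta a\}\le e^{-x_*^2/2+C\eta a-\kappa\delta a+o(a)}.$$

Choose $\eta$ small relative to $\delta$. ∎

Since $a/\log n\to\infty$, we may choose $\delta=\delta_n\to0$ so slowly that the exceptional probabilities in Lemmas 2 and 3 are smaller than every power of $1/n$. Call the parameter points described in Lemma 2 *typical*.

**Lemma 4.** Uniformly on $G_{\delta_n}$, the typical points of $\Pi_1$ satisfy $u/u_*\to1$ and $\varepsilon'v/u_*^2\to\theta$. Their vectors $v$ lie within $o(\sqrt a)$ of one another, and they all belong to one model.

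*Proof.* At such a point, $\Lambda(b)\ge-o(a)$ and $\varepsilon'v/u\le x_*+o(\sqrt a)$. By (S1), $u\ge c\sqrt a$. Therefore

$$x_*\le x(b)=\frac{\varepsilon'v-\Lambda(b)}u\le\frac{\varepsilon'v}u+o(\sqrt a)\le x_*+o(\sqrt a).$$

Lemma 1(ii) gives the first two claims. For two typical points $b,\bar b$,

$$2x_*-o(\sqrt a)\le\varepsilon'(v/u+\bar v/\bar u)\le z_*\,|v/u+\bar v/\bar u|.$$

The last norm must tend to 2. Hence $|v-\bar v|=o(\sqrt a)$, and $|b-\bar b|=o(\sqrt{a/n})$ by (S1). Lemma 1(ii) then forces equal supports. ∎

### S.4 Proof of Theorem 1

*Step 1: Integration by parts.* Regard $g$ as a function of $\varepsilon$, and write $\langle\cdot\rangle_j$ for expectation under $\Pi_j$. We first obtain crude moment bounds. Put $N=\omega^2(|y-X\beta|^2+\psi)/2$. Consider the probability measure under which $(k,\omega\beta)$ has its prior law, conditioned as in $\Pi_j$, and $\omega$ independently has density proportional to $\omega^{n+2\alpha-1}e^{-\psi\omega^2/2}$. Relative to this measure, $\Pi_j$ has density proportional to $e^{-N}$.

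The set where $\omega^2\le Cn$ and all $|\omega\beta_i|\le1$ has measure at least $e^{-Cn}$, because $|k|\le n$. Restricting the normalizing integral to this set gives $\langle e^N\rangle_j\le\exp\{Cn^2(1+|\varepsilon|^2)\}$. Every posterior moment of $N$ is therefore bounded by a polynomial in $n$ and $|\varepsilon|$. The same holds for $\omega^2$ and for the score $-\omega^2(y-X\beta)$.

Adding $\hat\omega^2\xi$, which does not depend on the parameters, to the score gives

$$U=\omega v-\omega d-(\omega^2-\hat\omega^2)\xi.$$

Differentiating the two marginal likelihoods yields

$$\nabla g=\langle U\rangle_1-\langle U\rangle_0,\qquad \partial_i^2g=\langle\omega^2\rangle_0-\langle\omega^2\rangle_1+\operatorname{var}_1U_i-\operatorname{var}_0U_i.$$

Fubini's theorem gives $E\{\varepsilon_ih(\varepsilon_i)\}=E\{T_ih'(\varepsilon_i)\}$ whenever $h'$ is continuous and polynomially bounded. Apply this coordinatewise to $f(g)\partial_ig$, where $f$ and $f'$ are bounded and continuous. Summing over $i$,

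$$E\{f'(g)A\}=E\{f(g)B\}, \tag{S10}$$

where $A=\sum_iT_i(\partial_ig)^2$ and $B=\varepsilon'\nabla g-\sum_iT_i\partial_i^2g$.

*Step 2: Evaluation of $A$ and $B$.* Work on $G_{\delta_n}$. By the moment bounds and the Cauchy–Schwarz inequality, atypical points contribute $o(1)$ to all posterior moments used here. At typical points, $|d|=o(\sqrt a)$ and $|\omega^2-\hat\omega^2|=o(\sqrt{a/n})$. Thus $|U-v|=o(\sqrt a)$, with $v=0$ under $\Pi_0$.

Lemma 4 now gives $\sum_i\operatorname{var}_jU_i=o(a)$, and $|\nabla g-v|=o(\sqrt a)$ for any typical $v$ of $\Pi_1$. By (S9) and the boundedness of $T$, $A=u_*^2+o(a)$. Also $B=\langle V\rangle_1-\langle V\rangle_0+o(a)$, where

$$V=\omega\varepsilon'v-\omega\varepsilon'd+\Big(\sum_iT_i-|\xi|^2\Big)(\omega^2-\hat\omega^2).$$

At typical points the last two terms are $o(a)$, by (S3) and $|\varepsilon'd|\le|H\varepsilon||d|$. Hence $B=\theta u_*^2+o(a)$.

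The second moments of $A$ and $B$ under $\tilde P$ are polynomially bounded in $n$. Indeed, $d\tilde P/dP\le e^{Ca}$, while $\{|\varepsilon|^2>2n\}$ contributes at most $e^{-cn}$ to their second moments under $P$. We may therefore discard $G_{\delta_n}^c$ by Cauchy–Schwarz, obtaining

$$\tilde E|A/u_*^2-1|+\tilde E|B/u_*^2-\theta|\to0.$$

With (S10), this shows that

$$E\{f'(g)-\theta f(g)\}=o\{Ew(g)\}\quad\text{whenever }|f|+|f'|\le Cw. \tag{S11}$$

*Step 3: The limit law.* Write $I(h)=\int_{-\infty}^\infty h(\ell)\theta e^{-\theta\ell}d\ell$. For continuous $h$ with $|h|\le Cw$, put $\bar h=h-wI(h)/I(w)$ and

$$f(\ell)=e^{\theta\ell}\int_{-\infty}^\ell\bar h(x)e^{-\theta x}dx=-e^{\theta\ell}\int_\ell^\infty\bar h(x)e^{-\theta x}dx.$$

Then $f'-\theta f=\bar h$. The first expression for $\ell\le0$ and the second for $\ell>0$ show that $|f|+|f'|\le Cw$. By (S11), $Eh(g)/Ew(g)\to I(h)/I(w)$. Thus, under $\tilde P$, $g$ converges in distribution to the law with density proportional to $w(\ell)e^{-\theta\ell}$.

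By Lemma 4, with $\tilde P$-probability tending to 1, a single model carries a fraction $1-o(1)$ of the posterior mass outside $t$. The limit law of $g$ has no atom at zero, so

$$1\{\hat t\ne t\}-1\{g>0\}\to0,\qquad \log O-|g|\to0$$

in $\tilde P$-probability. Since $1\{\hat t\ne t\}\le w(g)$, bounded convergence gives $e_n/Ew(g)\to1/I(w)$. In particular, $e_n\to0$.

More generally, suppose that a statistic $D_n$ satisfies $|D_n|\le Cw(g)$ and $D_n-h(g)\to0$ in $\tilde P$-probability, where $h$ is continuous almost everywhere and $|h|\le Cw$. The same argument gives

$$ED_n/e_n\to I(h). \tag{S12}$$

The two events in (3) are contained in $\{g\ge-\log x\}$ and correspond to $h=1_{(\log x,\infty)}$ and $h=1_{[-\log x,0]}$. This proves (3). Equation (4) follows from $(x_2^\theta-x_1^\theta)/(x_1^{-\theta}-x_2^{-\theta})=(x_1x_2)^\theta$. ∎

### S.5 Proofs of the Corollaries

*Corollary 1.* We have $1-\hat p\le1-p(t\mid y)\le\min(1,e^g)$. If $\theta<1$, apply (S12) with $\kappa=1$ to $h(\ell)=1/(1+e^{|\ell|})$ and to $h(\ell)=1/(1+e^{-\ell})$. For $\theta=2/3$, the substitution $x=e^{-\ell/3}$ turns the first limit into

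$$2\int_0^1\frac{1+x^4}{1+x^3}\,dx=1+\tfrac43\log2.$$

If $\theta=1$, (3) gives $\liminf E(1-\hat p)/e_n\ge\int_1^x(1+z)^{-1}dz$ for every $x$. ∎

*Corollary 2.* When $u\le C\sqrt a$, we have $\Phi(b)=(1+o(1))\tau\sum b_i^{-2}$ uniformly. The product $u^2\tau\sum b_i^{-2}$ is invariant under rescaling of $b$ and has infimum $\ell_n^2/2\asymp a^2$. By (S1), near-minimizers in the problems below lie in $\mathcal B$ if $C_1$ is large. Thus

$$x_*\sim\min_{u>0}\{u/2+\ell_n^2/(2u^3)\},$$

with minimizer $u^2=\sqrt3\,\ell_n$. Lemma 3 and Step 3 give $-\log e_n\sim x_*^2/2\sim2\ell_n/(3\sqrt3)$.

Under $P$, (S8) gives $z_*=o_p(\sqrt a)$. By Lemma 2,

$$-g=\min_{u>0}\{u^2/2+\ell_n^2/(2u^2)\}+o_p(a)=\ell_n+o_p(a),$$

and $\log O=-g$ whenever $g<0$.

Finally, $\hat t\ne t$ implies $g\ge\log O$. On $G$, the event in the last assertion therefore forces

$$z_*\ge\min_{u>0}\{u/2+\ell_n^2/(2u^3)+\ell_n/u\}-o(\sqrt a)=\tfrac89\sqrt{3\ell_n}-o(\sqrt a).$$

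Apply (S8), noting that $2x_*^2>32\ell_n/27$ for large $n$. ∎

*Corollary 3.* The calibration statements follow from (4). Since $O\ge e^{-g}$, we have $1-\tilde p\le\min(1,e^{2\theta g})$. Apply (S12) with $\kappa=2\theta$ and $h(\ell)=1/(1+e^{2\theta|\ell|})$, for which $I(h)=1$. ∎

### S.6 Proof of Theorem 2

Use (S3) with $a=\log n$ and $K$ so large that $P(G^c)\le n^{-r-1}$. The likelihood bounds (S4)–(S6) still apply. Let $Z_k$ be the prior integral of $e^F$ under model $k$, and put $L_k=p(k)Z_k/\{p(t)Z_t\}$. Integration over $Q\le1$ gives $Z_t\ge cn^{-(|t|+1)/2}$ on $G$.

Let $N_s$ be the sum of $p(k)/p(t)$ over supersets of $t$ with $s$ extra covariates. For the two model priors, it equals $\binom{p-|t|}s$ and $\binom{|t|+s}s$, respectively. In both cases $N_s\le N_1^s$. Put $\mu_n=N_1n^{-r-1/2}$, so that $n^{-r-1/2}\le\mu_n\le n^{-1/2}$.

*Step 1: Only single additions matter.* Fix a small $\delta>0$. For $s\ge n^{1-\delta}$, there are at most $n^{2\delta s}$ sets $S$ of size $s$. Since $P(\chi_s^2>x)\le2^{s/2}e^{-x/4}$, all of them satisfy $|P_S\varepsilon|^2\le16\delta s\log n$, outside an event of probability $o(\mu_n)$. By (S5) and $\pi(b)\le Cb^{2r}$,

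$$Z_k\le(Cn^{16C_0\delta-r-1/2})^s.$$

Choose $\delta$ with $(16C_0+2)\delta<1$. As $p(k)/p(t)\le n^{|t|}$, these $L_k$ sum to $o(1)$.

For $s<n^{1-\delta}$, there are $e^{o(n)}$ models and $\rho=o(1)$ uniformly. By (S5) and (S6), those that omit a true covariate contribute at most $e^{-cn}$.

For the others, fix a small $\eta>0$ and insert $\gamma^2\le1+\eta+(1+1/\eta)(\gamma-1)^2$ in (S4). This gives $F\le(1+3\eta)|P_S\varepsilon|^2/2-c(\eta)Q$. Integrating over $\omega\beta_t$, $\omega$, and $b$ yields

$$Z_k/Z_t\le C(Cn^{-r-1/2})^s\exp\{(1+3\eta)|P_S\varepsilon|^2/2\}.$$

On $G$, $|P_S\varepsilon|^2\le3Ks\log n$. Also $Ee^{(1-\eta)\chi_s^2/2}=\eta^{-s/2}$. The expected sum on $G$ of these $L_k$ with $s\ge2$ is therefore at most

$$C\sum_{s\ge2}(C\mu_nn^{6K\eta})^s=o(\mu_n),$$

provided that $12K\eta<1/2$. By Markov's inequality, all wrong models other than single additions contribute $o(1)$, outside an event of probability $o(\mu_n)$.

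*Step 2: One addition.* For $j\notin t$, put $W_j=(I-H)X_j$, $z_j=\varepsilon'W_j/|W_j|$, and $x=b_j|W_j|$. By (S5), the integrals for $t$ and $t\cup\{j\}$ can be restricted, with negligible relative error, to the region where each term of $Q$ is at most $C\log n$. There,

$$F=-nJ(\gamma)-|d|^2/2+z_jx-x^2/2+o(1),$$

and the prior density under $t\cup\{j\}$ is a constant times $b_j^{2r}\{1+o(1)\}$. The integrals over $\gamma$ and $d$ cancel in the ratio. Hence, uniformly on $G$,

$$L_{t\cup\{j\}}=\{1+o(1)\}Y_j,\qquad Y_j=m_jh_r(z_j)e^{z_j^2/2}.$$

Here $m_j\asymp\mu_n/(p-|t|)$ is nonrandom, and $h_r(z)=E(z+Z)^{2r}$ for standard normal $Z$. The polynomial $h_r$ increases in $|z|$.

For fixed $x>0$, let $z_{j,x}$ be the positive solution of $m_jh_r(z)e^{z^2/2}=x$. Then $z_{j,x}\sim z_{j,1}\asymp\sqrt{\log n}$. Mills' ratio shows that $P(Y_j>x)$ is asymptotic to an absolute constant times $m_jh_r(z_{j,x})/(xz_{j,x})$. Uniformly in $j$, it follows that

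$$P(Y_j>x)\sim P(Y_j>1)/x,\qquad P_n:=\sum_jP(Y_j>1)\ge c\mu_n.$$

For $\bar Y_j=\min(1,Y_j)$, direct integration gives $E\bar Y_j\le\bar m$, where $\bar m=n^{o(1)}\mu_n/(p-|t|)\le n^{-3/2+o(1)}$.

*Step 3: Two additions rarely compete.* By (A), the correlations $\rho_{ij}$ of the $z_j$ satisfy $|\rho_{ij}|\le1-c$ for $i\ne j$, and $\sum_i\rho_{ij}^2\le C$. For each $j$, only boundedly many exceed $1/10$ in absolute value. Gaussian hypercontractivity (Nelson 1973) states that $E\{f(Z)h(Z')\}\le\|f\|_{1+|\rho|}\|h\|_{1+|\rho|}$ for jointly normal standard variables with correlation $\rho$. Hence $E\bar Y_i\bar Y_j\le\bar m^{2/(1+|\rho_{ij}|)}$, and

$$\sum_{i\ne j}E\bar Y_i\bar Y_j\le(p-|t|)\,\bar m\,(n\bar m^{9/11}+C\bar m^c)=o(\mu_n).$$

Put $Y=\max_jY_j$. Bonferroni's inequalities give $P(Y>x)\sim P_n/x$ for every fixed $x>0$. Moreover,

$$\sum_{i\ne j}\bar Y_i\bar Y_j\ge\min\Big\{1,\Big(\sum_jY_j-Y\Big)^2\Big\}.$$

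Thus, outside an event of probability $o(P_n)$, one wrong model has odds $\{1+o(1)\}Y$ against $t$, and all other wrong models together have odds $o(1)$. It follows that $e_n\sim P_n$. The two probabilities in (3) are, up to $o(P_n)$, equal to $P(Y>x)$ and $P(1/x\le Y\le1)$. This proves (3) with $\theta=1$. The remaining assertions follow as in Theorem 1 and Corollary 1. ∎
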